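\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{\bf Theorem}[section]
\newtheorem{defi}{\bf Definition}[section]
\newtheorem{nota}{\bf Notation}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf {\Large Short proofs for plans orthogonal through other factors}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip10pt
\noindent{\bf {\large Abstract}}
\vskip5pt

Bagchi and Bagchi (2020) proved that, in the normal additive model, the C-matrix and the adjusted sum of squares of a factor can be computed from a set $T$ of other factors alone exactly when it is orthogonal through $T$ to all the remaining ones. We prove this theorem in full by one short cycle of implications, with no auxiliary lemma. The link between its two parts is that the C-matrix is the sum of squares evaluated at error-free data.

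We also obtain their plans orthogonal through a pair of factors from a Hadamard matrix alone, for any number $s\ge 3$ of levels. Finally, we repair part of one of their theorems on blocked plans and give counterexamples to two of the optimality statements.

\section{Introduction}

Eccleston and Russell (1977) studied pairs of factors that become orthogonal after adjustment for another factor. Baksalary and Pukelsheim (1992) showed that conditions of this kind characterise uniform optimality in multiway block designs. For main effect plans, the idea was developed by Morgan and Uddin (1996), Mukerjee, Dey and Chatterjee (2002) and Bagchi (2010). For adjustment by a single factor, Bagchi (2007) showed that it simplifies the C-matrix, and Bagchi (2015, 2017) showed that it is necessary and sufficient for the sum of squares to simplify.

Bagchi and Bagchi (2020), referred to below as BB, allow adjustment by an arbitrary set of factors. Their main theorem (Theorem 3.1 there) characterises this orthogonality in two ways, by the C-matrix and by the sum of squares. They prove the two parts separately, using three auxiliary results: the expression of a sum of squares by a projector, the decomposition of the projector of a partitioned matrix, and a criterion for two projections of a matrix to have the same column space. The proof in Bagchi (2017) of the special cases takes the same route.

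In this paper we prove the theorem without any of the three. The statement about C-matrices is the statement about sums of squares, read at the responses $Y=X_Az$. With this observation, only Pythagoras' theorem is needed. Substituting expectations into a sum of squares is the classical rule for finding a noncentrality parameter [see Scheff\'e (1959)]. Here it is used to join the two parts of the theorem.

Section 2 fixes the notation, and Section 3 contains the whole proof [see Theorem \ref{main}]. Section 4, on which that proof does not depend, concerns the constructions of BB. In Section 4.1 we prove their existence theorem for plans orthogonal through a pair of factors without using finite fields [see Theorem \ref{pair}]. In Section 4.2 we prove two of the three parts of their theorem on $s^t(s+1)$ experiments, $s=2t+1$ a prime power [see Theorem \ref{asym}]. We then show that the third part fails for $s=3$, and that their $2^{7h}$ plan is not E-optimal for $h=32$. We do not treat their three-level series. All numbering and comments refer to the 2020 preprint; we have not compared the later journal version.

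\section{Preliminaries}

We consider a main effect plan on $n$ runs.

\begin{nota}
(a) ${\cal F}$ is the set of factors. It includes the general effect $G$, which has one level. The factor $A$ has $s_A$ levels, and $\bar A={\cal F}\setminus\{A\}$.

(b) $X_A$ is the $n\times s_A$ matrix of zeros and ones which records the level of $A$ in each run, and $N_{AB}=X_A'X_B$.

(c) For $K\subseteq{\cal F}$, put $X_K=[X_A:A\in K]$. The orthogonal projector onto its column space ${\cal C}(X_K)$ is $P_K$, with $P_\emptyset=0$.

(d) $\mathbf 1$ and $J$ are all-one vectors and matrices, and $e_x$ is the unit vector at position $x$.
\end{nota}

The model is
$$Y=\sum_{A\in{\cal F}}X_A\alpha^A+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I),\quad \sigma^2>0.$$

\begin{nota}
For $K\subseteq\bar A$, let $E=(I-P_K)X_A$ be the residual of $X_A$ on $K$. The C-matrix, the vector of totals and the sum of squares of $A$, adjusted for $K$, are
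\begin{equation}\label{CQ}
C_{A;K}=E'E,\qquad Q_{A;K}=E'Y,\qquad SS_{A;K}=Q_{A;K}'\,C_{A;K}^-\,Q_{A;K}.
\end{equation}
Here $C^-$ is any g-inverse, that is, $CC^-C=C$. As usual, its choice does not affect $SS_{A;K}$. The C-matrix of $A$ is $C_A=C_{A;\bar A}$. A plan is connected if $C_A$ has rank $s_A-1$ for every treatment factor $A$.
\end{nota}

By the definition of orthogonal projection, $E$ is the only matrix whose columns are orthogonal to ${\cal C}(X_K)$ and for which the columns of $X_A-E$ lie in ${\cal C}(X_K)$.

\section{Orthogonality through other factors and the inference on one factor}

\begin{defi}[BB]
Let $T\subseteq{\cal F}$. Distinct factors $A,B\notin T$ are orthogonal through $T$, written $A\perp_TB$, if
$$X_A'(I-P_T)X_B=0.$$
A plan is orthogonal through $T$ if this holds for all distinct $A,B\notin T$.
\end{defi}

The following is Theorem 3.1 of BB. It needs no assumption of connectedness or rank.

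\begin{theo}\label{main}
Let $A\in{\cal F}$, and let $\bar A$ be the disjoint union of $S$ and $T$. The following are equivalent.

(o) $A\perp_TB$ for every $B\in S$.

(a) $C_A=C_{A;T}$.

(b) $SS_{A;\bar A}=SS_{A;T}$ with probability one.
\end{theo}

\noindent{\bf Proof :} Put $U=(I-P_{\bar A})X_A$ and $V=(I-P_T)X_A$. Then (o) says $V'X_S=0$, and (a) says $U'U=V'V$.

\vskip4pt
(o) $\Rightarrow$ (b). The columns of $V$ are orthogonal to both $X_T$ and $X_S$, and those of $X_A-V$ lie in ${\cal C}(X_T)\subseteq{\cal C}(X_{\bar A})$. So $V=U$, and (b) follows from (\ref{CQ}).

\vskip4pt
(b) $\Rightarrow$ (a). Both sums of squares are continuous in $Y$, whose density is positive everywhere. So they agree at every value of $Y$. At $Y=X_Az$ we have $Q_{A;K}=C_{A;K}z$, and hence
$$SS_{A;K}=z'C_{A;K}C_{A;K}^-C_{A;K}z=z'C_{A;K}z \qquad (K=T,\ \bar A).$$
Thus the symmetric matrices $C_A$ and $C_{A;T}$ have the same quadratic form, and are equal.

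\vskip4pt
(a) $\Rightarrow$ (o). The columns of $V-U=P_{\bar A}X_A-P_TX_A$ lie in ${\cal C}(X_{\bar A})$, so they are orthogonal to those of $U$. Therefore
\begin{equation}\label{pyth}
V'V=U'U+(V-U)'(V-U).
\end{equation}
Now (a) forces $V=U$, so that $V'X_S=U'X_S=0$. $\Box$

\vskip6pt
\noindent{\bf Remark 3.1:} Identity (\ref{pyth}) is the familiar fact that further adjustment can only decrease a C-matrix. BB obtain a form of it from their projector decomposition. It shows that equality of the traces suffices in (a). Also, positive probability suffices in (b), because a non-zero polynomial vanishes only on a null set.

\section{Constructions}

\subsection{Plans orthogonal through two factors}

Theorem 4.2 of BB gives a plan orthogonal through a pair of factors for an $s^{2h}$ experiment on $hs(s-1)$ runs. There $h\equiv0\pmod 4$ is the order of a Hadamard matrix and $s\equiv3\pmod4$ is a prime power. Since $2h$ is then also the order of a Hadamard matrix, this is the case $m=2h$ of the next theorem.

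We write one two-symbol array on every pair of levels. Writing an orthogonal array on each block of a block design is an idea from Theorem 3.2 of Bagchi (2007); see also Mukerjee, Dey and Chatterjee (2002). The use of a Hadamard matrix in this problem is due to BB.

\begin{theo}\label{pair}
Let $s\ge3$ be an integer, and let $m\ge4$ be the order of a Hadamard matrix. There is a connected plan on $ms(s-1)/2$ runs, with $s$-level factors $A_1,\dots,A_m$, which is orthogonal through $T=\{A_1,A_2\}$. For $i\ge3$ it has $C_{A_i}=\frac m4(sI-J)$.
\end{theo}

\noindent{\bf Proof :} Let $\mathbf 1,g_2,\dots,g_m$ be the columns of a normalised Hadamard matrix, and put $g_1=-g_2$. For each pair of levels $x<y$ take $m$ runs. In the $u$th of them, set $A_i$ at level $x$ if the $u$th entry of $g_i$ is $1$, and at level $y$ otherwise. These $m$ rows of $X_i=X_{A_i}$ form the matrix
$$\tfrac12\mathbf 1(e_x+e_y)'+\tfrac12g_i(e_x-e_y)'.$$
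Stacking the two terms over all pairs gives $X_i=M+D_i$, where
$$M=\tfrac12(X_1+X_2),\qquad D_i'M=0,\qquad D_i'D_j=\tfrac14(g_i'g_j)(sI-J).$$
Let $i\ge3$. Then $D_i'X_j=0$ for every $j\ne i$, while the columns of $X_i-D_i=M$ lie in ${\cal C}(X_T)$. Hence $(I-P_T)X_i=D_i$ and $X_i'(I-P_T)X_j=0$. Also $(I-P_T)X_G=0$. So the plan is orthogonal through $T$, and Theorem \ref{main} gives $C_{A_i}=D_i'D_i=\frac m4(sI-J)$.

For connectedness it remains to consider $A_1$, the case of $A_2$ being symmetric. Suppose $C_{A_1}z=0$, that is, $X_1z=\sum_{j\ge2}X_jz_j$ for some vectors $z_j$. Multiplying by $D_i'$ shows that $z_i$ is constant for $i\ge3$. So $X_1z=X_2w$ for some $w$. Every ordered pair of distinct levels occurs for $(A_1,A_2)$, so $z(x)=w(y)$ whenever $x\ne y$. As $s\ge3$, the vector $z$ is constant. $\Box$

\vskip6pt
\noindent{\bf Example 4.1:} For $s=3$ and $m=4$ we get the plan
\begin{center}
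\begin{tabular}{c|cccc|cccc|cccc}
$A_1$&0&0&1&1&0&0&2&2&1&1&2&2\\
$A_2$&1&1&0&0&2&2&0&0&2&2&1&1\\
$A_3$&0&1&0&1&0&2&0&2&1&2&1&2\\
$A_4$&0&1&1&0&0&2&2&0&1&2&2&1
\end{tabular}
\end{center}

\subsection{Plans orthogonal through blocks}

Let $B$ now be a block factor with $b$ blocks of size $k$, and put $L_A=N_{AB}$. A plan orthogonal through $\{B\}$ is called a POTB. The condition for this is $kN_{AA'}=L_AL_{A'}'$ for all distinct treatment factors $A,A'$. By (\ref{pyth}), every plan in this set up satisfies
\begin{equation}\label{trace}
\mathrm{tr}\,C_A\le \mathrm{tr}\,C_{A;B}=n-\mathrm{tr}(L_AL_A')/k\le n-b.
\end{equation}
We use the theorem of Kiefer (1975): a plan is universally optimal for $A$ in a class of plans if $C_A$ is a multiple of $s_AI-J$ and has the largest trace in the class.

Theorem 4.8 of BB asserts (a) and (b) below. Its proof checks ordinary orthogonality for the last factor, where orthogonality through blocks is required. We use their plan with one entry of the initial blocks changed from $0$ to $\infty$. They take its $s$-level factors from Morgan and Uddin (1996).

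\begin{theo}\label{asym}
Let $s=2t+1$ be a prime power.

(a) There is a connected POTB for an $s^t(s+1)$ experiment on $2s$ blocks of size $k=t+1$.

(b) This plan is universally optimal for each $s$-level factor.
\end{theo}

\noindent{\bf Proof :} Let $F$ be the field of order $s$. Let $F_0$ and $F_1$ be its sets of non-zero squares and of non-squares, and fix $\beta\in F_1$. For $u\in F$ and $l=0,1$ take a block with one run for each $y\in F_l\cup\{0\}$. In this run the factor $A_x$, $x\in F_0$, has level $u+xy$. The factor $A_\infty$ has level $u+\beta y$ if $y\ne0$, and level $\infty$ if $y=0$.

Every $A_x$ has the level set $u+(F_l\cup\{0\})$ in this block, so these factors share one incidence matrix $L$. Multiplication by non-zero elements permutes the two sets $F_l\cup\{0\}$. So their $2kt$ non-zero differences cover each non-zero element $k$ times. Hence $LL'=k(I+J)$ and $L\mathbf 1=2k\mathbf 1$. In each block $A_\infty$ takes the complementary set of levels together with $\infty$. Therefore
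$$LL_{A_\infty}'=[\,2kJ-LL',\ 2k\mathbf 1\,]=k[\,J-I,\ 2\cdot\mathbf 1\,].$$
For $x\ne x'$, the map $(u,y)\mapsto(u+xy,u+x'y)$ is a bijection of $F^2$. Each $(u,y)$ gives one run if $y\ne0$ and two runs if $y=0$. Thus $N_{A_xA_{x'}}=I+J$ and $N_{A_xA_\infty}=[\,J-I,\ 2\cdot\mathbf 1\,]$, and the plan is a POTB.

By Theorem \ref{main}, $C_{A_x}=2kI-LL'/k=sI-J$. Its trace attains the bound (\ref{trace}), which proves (b). Finally, $C_{A_\infty}=C_{A_\infty;B}$ has rank $s$, because every level occurs and every block contains $\infty$. $\Box$

\vskip6pt
Part (c) of the same theorem of BB adds optimality for the $(s+1)$-level factor when $s\equiv3\pmod4$. No choice of plan achieves this for $s=3$, as we now show. We do not settle the larger values of $s$.

\vskip6pt
\noindent{\bf Example 4.2:} {\it No POTB for a $3\times4$ experiment on six blocks of size two is universally optimal for both factors among connected plans.}

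Write $(aa';cc')$ for the block with runs $(a,c)$ and $(a',c')$, and put $u=e_a-e_{a'}$, $w=e_c-e_{c'}$. A plan is a POTB if and only if $\sum uw'=0$, summed over the blocks. Its C-matrices are then $\frac12\sum uu'$ and $\frac12\sum ww'$. The two plans
$$(01;12),\ (01;21),\ (12;23),\ (12;32),\ (20;34),\ (20;43)$$
and
$$(01;13),\ (01;32),\ (12;14),\ (12;42),\ (20;12),\ (00;34)$$
are connected POTBs. The first has C-matrix $3I-J$ for the three-level factor. The second has C-matrix $\frac12(4I-J)$ for the four-level factor.

A POTB that is universally optimal for both factors is E-optimal for both. Since the traces are at most $6$ by (\ref{trace}), it has both these C-matrices. So, after ordering the runs within blocks, $u$ takes each of the values $e_0-e_1$, $e_1-e_2$, $e_2-e_0$ twice, and the $w$'s are the six edges of the complete graph $K_4$, oriented in some way. The only linear relation among the three values of $u$ is that they sum to zero. Hence $\sum uw'=0$ splits the edges into three pairs with a common sum $W$.

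Each vertex has degree three, so all entries of $3W$, and hence of $W$, are odd. The three pairs are therefore the three perfect matchings, and every edge joins an entry $+1$ of $W$ to an entry $-1$. This is impossible in $K_4$.

\vskip6pt
Theorem 4.5(b) of BB claims E-optimality for a $2^{7h}$ plan on $2h$ blocks of size five, whenever $h\ge2$ is the order of a Hadamard matrix. With the levels coded $\pm1$, the information matrix of that plan after eliminating blocks is $8hI$. (It is $4hI$ in their orthonormal coding.)

\vskip6pt
\noindent{\bf Example 4.3:} {\it For $h=32$ there is a plan in the same set up whose information matrix has all eigenvalues at least $300>8h$.}

On ${\mathbb Z}_5$ let $p(z)=-1$ for $z=\pm1$ and $q(z)=-1$ for $z=\pm2$, all other values being $1$. Both functions are even and have sum $1$. The sum $\sum_z[p(z)p(z+d)+q(z)q(z+d)]$ is $10$ for $d=0$ and $-2$ otherwise.

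Take $32$ linear forms on ${\mathbb Z}_5^3$: the zero form, and one from each of the $31$ classes of proportional non-zero forms. Exactly seven of them agree at any two given distinct points. For each form $\ell$ take two blocks, with runs indexed by $z\in{\mathbb Z}_5$. For each $x\in{\mathbb Z}_5^3$ take two factors $A_x$ and $A_x^*$. Put $w=z-\ell(x)$. The pair $(A_x,A_x^*)$ has levels $(p(w),-q(w))$ in the first block and $(q(w),p(w))$ in the second.

These two blocks contribute $0$ to the $(A_x,A_{x'}^*)$ entry of the information matrix, since $p$ and $q$ are even. To each of the $(A_x,A_{x'})$ and $(A_x^*,A_{x'}^*)$ entries they contribute $10-\frac25$ if $\ell(x)=\ell(x')$, and $-2-\frac25$ otherwise. Summing over $\ell$, the information matrix is block diagonal with two blocks $300I+\frac{36}5J$. Retaining any $224=7h$ of the $250$ factors gives the required plan.

\section{References}
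\begin{enumerate}

\item Bagchi, B. and Bagchi, S. (2020). Aspects of optimality of plans orthogonal through other factors. arXiv preprint, December 2020. A later version, with ``and related multiway designs'' added to the title, appeared in J. Stat. Theory Pract.

\item Bagchi, S. (2007). Orthogonal main effect plans on blocks of small size. arXiv:math/0701157.

\item Bagchi, S. (2010). Main effect plans orthogonal through the block factor. Technometrics, vol. 52, p: 243-249.

\item Bagchi, S. (2015). Inter-class orthogonal main effect plans for asymmetrical experiments. arXiv:1512.06588. Published in Sankhya B, vol. 81 (2019), p: 93-122.

\item Bagchi, S. (2017). Nearly resolution V plans on blocks of small size. arXiv:1704.03212.

\item Baksalary, J.K. and Pukelsheim, F. (1992). Adjusted orthogonality properties in multiway block designs. In Data Analysis and Statistical Inference (S. Schach and G. Trenkler, eds.), p: 413-420.

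\item Eccleston, J.A. and Russell, K.G. (1977). Adjusted orthogonality in nonorthogonal designs. Biometrika, vol. 64, p: 339-345.

\item Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In A Survey of Statistical Design and Linear Models (J.N. Srivastava, ed.), North-Holland, p: 333-353.

\item Morgan, J.P. and Uddin, N. (1996). Optimal blocked main effects plans with nested rows and columns and related designs. Ann. Statist., vol. 24, p: 1185-1208.

\item Mukerjee, R., Dey, A. and Chatterjee, K. (2002). Optimal main effect plans with non-orthogonal blocking. Biometrika, vol. 89, p: 225-229.

\item Scheff\'e, H. (1959). The Analysis of Variance. Wiley, New York.

\end{enumerate}

\end{document}
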